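\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{LM}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ANT}{\mathit{ANT}}
\newcommand{\NT}{\mathit{NT}}

\begin{document}
\title{On Deciding the Termination of Affine Programs over the Integers:
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rebiha, Moura and Matringe proved that termination over $\Z$ is decidable for
single-path affine loops with integer coefficients, under a generic assumption
on the eigenvalues. Hosseini, Ouaknine and Worrell later removed the
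assumption. Both proofs rest on an algorithm that finds integer points in
convex semi-algebraic sets, and the second also uses Diophantine approximation
and the geometry of numbers. We give a short proof that uses none of these
tools and makes no assumption on the eigenvalues. It reduces termination to
finitely many integer linear programs with rational coefficients and linear
programs with real algebraic coefficients. The main step is an explicit
formula that turns solutions of these programs into an asymptotically
non-terminating ($\ANT$) integer input. We also reprove that the generic
assumption holds almost everywhere and that, when it holds, the $\ANT$ set is
semi-linear.
\end{abstract}

\section{Introduction}

The \emph{termination problem} asks whether a program halts on all of its
inputs. We study it for loops of the form
$$\texttt{while (Fx > b) \{x := Ax + c\}},$$
where the matrices $A,F$ and the vectors $b,c$ have integer entries, and the
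input $x$ ranges over $\Z^n$.

Tiwari \cite{Tiwari} decided the analogous problem for real inputs. Braverman
\cite{Braverman} did so for rational inputs, and for integer inputs when $b$
and $c$ are zero. For general $b$ and $c$, the integer problem was solved by
Ouaknine, Sousa Pinto and Worrell \cite{OSW} when $A$ is diagonalizable, and by
Rebiha, Moura and Matringe \cite{RMM} under a spectral condition, Assumption
$(\mathcal A)$, which we recall in Section~\ref{generic}. Hosseini, Ouaknine
and Worrell \cite{HOW} then solved it for every $A$.

The last three works share a plan. They construct a convex semi-algebraic set
that equals, or closely approximates, the set of \emph{asymptotically
non-terminating} ($\ANT$) inputs. They then search this set for an integer
point with the algorithm of Khachiyan and Porkolab \cite{KP}. The construction
is delicate when a positive eigenvalue has the same modulus as a non-real one,
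since a steady term must then be compared with an oscillating term of the same
order.

We avoid this comparison by changing the input. If $\rho>0$, $|\lambda|=\rho$
and $\lambda\ne\rho$, then $|\lambda+1|<\rho+1$. A large power of $A+I$
therefore makes the oscillating terms negligible, and it maps integer vectors
to integer vectors. This observation leads to the following contributions.

\begin{description}
\item[\it On termination analysis\rm:] After a standard normalization, a loop
has a non-terminating integer input if and only if, for one of finitely many
choices of growth rates, two independent systems of linear constraints are
solvable (Theorem~\ref{criterion}).
\item[\it On decidability over $\Z$\rm:] Termination is decidable for all the
loops above (Corollary~\ref{main}). This is the theorem of \cite{HOW}, and it
contains the main result of \cite{RMM}. Our contribution is the proof.
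\item[\it On $\ANT$ sets\rm:] Under Assumption $(\mathcal A)$ the $\ANT$ set is
semi-linear, and the assumption holds for almost all real matrices. These
companion results of \cite{RMM} take a few lines each
(Section~\ref{generic}).
\end{description}

\begin{ex}[Motivating Example]\label{example}
Consider the loop
$$\texttt{while (x + y > 0) \{(x,y,z) := (5x, 3y-4z, 4y+3z)\}}.$$
Its matrix $A$ has eigenvalues $5$ and $3\pm4i$, all of modulus $5$. After $k$
steps, the left side of the guard equals
$$5^k\bigl(x+\mathrm{Re}((y+iz)\,\omega^k)\bigr),\qquad \omega=(3+4i)/5.$$
As $\omega$ is not a root of unity, this is positive for all large $k$ exactly
when $x>0$ and $x\ge|y+iz|$. These inputs form a circular cone, which is not
semi-linear.

Our test keeps only the linear condition $x>0$. The vector $u=(1,2,0)^\top$
satisfies it but lies outside the cone. However, the integer vector
$u+(A-I)(A+I)^Nu$ has
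$$x=1+4\cdot6^N,\qquad y+iz=2+2(2+4i)(4+4i)^N.$$
Since $|4+4i|<6$, it lies in the cone for large $N$.
\end{ex}

Section~\ref{prelim} fixes the notation and lists the classical facts we use.
Section~\ref{ant} normalizes the loop. Sections~\ref{homogeneous} and
\ref{integers} prove decidability. Section~\ref{generic} returns to the
assumptions of \cite{RMM}. Section~\ref{discussion} compares the proof with
earlier ones, and Section~\ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Linear Algebra}

Let $M$ be a real $d\times d$ matrix. For $\lambda\in\C$, let $\Pi_\lambda$ be
the projection of $\C^d$ onto the characteristic subspace
$\ker(M-\lambda I)^d$ along the other characteristic subspaces. It is zero
unless $\lambda$ is an eigenvalue. For $\lambda\ne0$ and $j\ge0$, put
$$C_{\lambda,j}=\lambda^{-j}(M-\lambda I)^j\,\Pi_\lambda .$$
This matrix is zero for $j\ge d$, and it is real when $\lambda$ is real.
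Writing $M=\lambda I+(M-\lambda I)$ on each characteristic subspace, we get
\begin{align}
M^k&=\sum_{\lambda\ne0}\ \sum_{j<d}\binom kj\lambda^k\,C_{\lambda,j}
\qquad(k\ge d),\label{power}\\
C_{\lambda,j}M&=\lambda\,(C_{\lambda,j}+C_{\lambda,j+1}).\label{shift}
\end{align}

Suppose that $M$ has integer entries, and let $K\subset\C$ be the splitting
field of its characteristic polynomial. The matrices $C_{\lambda,j}$ have
entries in $K$. An automorphism $\sigma$ of $K$, applied to coordinates, maps
the characteristic subspace of $\lambda$ in $K^d$ onto that of $\sigma\lambda$.
Hence, for every nonzero eigenvalue $\lambda$,
\begin{equation}\label{galois}
\sigma(C_{\lambda,j})=C_{\sigma\lambda,j}.
\end{equation}
In particular, $C_{1,j}$ is a rational matrix.

\subsection{Classical Facts}

We use exact computation with algebraic numbers \cite{Cohen}, and the
following two facts.

\begin{fact}[Kronecker \cite{Kronecker}]\label{kronecker}
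A nonzero algebraic integer whose conjugates all have modulus at most $1$ is a
root of unity.
\end{fact}

Indeed, its powers are roots of monic integer polynomials with bounded degree
and bounded coefficients, so two of the powers coincide.

\begin{fact}[See \cite{Schrijver}]\label{lp}
For a finite system of linear equations and strict or weak linear
inequalities, one can decide
\begin{itemize}
\item[(a)] whether it has an integer solution, if its coefficients are rational
(integer linear programming);
\item[(b)] whether it has a real solution, if its coefficients are real
algebraic numbers (Fourier--Motzkin elimination).
\end{itemize}
\end{fact}

\subsection{Classes of Loop Programs}

Inequalities between vectors are read coordinatewise.

\begin{df}
We consider two classes of programs with real coefficients.
\begin{description}
\item[\small Affine\rm:] $P(A,F,b,c)$ is the loop
\texttt{while (Fx > b) \{x := Ax + c\}}, where $A$ is an $n\times n$ matrix.
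\item[\small Homogeneous\rm:] $P(M,G)$ is the loop $P(M,G,0,0)$. We write $d$
for the size of $M$, and $g_1,\dots,g_m$ for the rows of $G$.
\end{description}
An \emph{integer program} is one whose coefficients are all integers.
\end{df}

For integer inputs, this form also covers rational guards, after clearing
denominators, and weak guards, since $fx\ge\beta$ then means $fx>\beta-1$. A
variable is confined to $\N$ by requiring it to exceed $-1$.

\section{The NT and ANT Sets}\label{ant}

In this section we recall the standard reduction to a homogeneous program, as
used in \cite{OSW,RMM}.

\begin{df}
Let $P=P(A,F,b,c)$ and $\varphi(x)=Ax+c$. The set $\NT(P)$ consists of the
$x\in\R^n$ such that $F\varphi^k(x)>b$ for all $k\ge0$. The set $\ANT(P)$
consists of those for which this holds for all large $k$. We say that $P$
\emph{terminates over $\Z$} if $\NT(P)\cap\Z^n=\emptyset$. We abbreviate
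$\ANT(P(M,G))$ to $\ANT(M,G)$.
\end{df}

Two operations preserve $\ANT$ sets. The first is homogenization. Put
$$A'=\begin{pmatrix}A&c\\0&1\end{pmatrix},\qquad
F'=\begin{pmatrix}F&-b\end{pmatrix}.$$
Then $F'A'^k$ maps $(x,1)$ to $F\varphi^k(x)-b$, so
\begin{equation}\label{homog}
x\in\ANT(P)\iff(x,1)\in\ANT(A',F').
\end{equation}
The second is passage to a power. For $L\ge1$, let $G_L$ be obtained by
stacking $G,GM,\dots,GM^{L-1}$. Dividing the exponent $k$ by $L$ with remainder
gives
\begin{equation}\label{unroll}
\ANT(M,G)=\ANT(M^L,G_L).
\end{equation}

\begin{df}
An integer program $P(M,G)$ is \emph{reduced} if the last row of $M$ is
$(0,\dots,0,1)$ and no eigenvalue of $M$ other than $1$ is a root of unity. We
put $\Lambda=\Z^{d-1}\times\{1\}$.
\end{df}

\begin{prop}\label{reduction}
From an integer affine program $P$ one can compute a reduced program $P(M,G)$
such that $P$ terminates over $\Z$ if and only if
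$\ANT(M,G)\cap\Lambda=\emptyset$.
\end{prop}

\begin{proof}
We have $\NT(P)\subseteq\ANT(P)$, and every integer point of $\ANT(P)$ has an
iterate in $\NT(P)\cap\Z^n$. So $P$ terminates over $\Z$ if and only if
$\ANT(P)$ has no integer point.

Let $L$ be the least common multiple of the orders of the roots of unity that
are eigenvalues of $A'$. These orders are found by dividing the characteristic
polynomial by the finitely many cyclotomic polynomials of degree at most $n+1$.
Apply \eqref{homog} and then \eqref{unroll}, so that $M=A'^L$. If $\lambda$ is
an eigenvalue of $A'$ and $\lambda^L$ is a root of unity, then so is $\lambda$,
and hence $\lambda^L=1$. The resulting program is therefore reduced.
\end{proof}

\section{Leading Terms for Homogeneous Programs}\label{homogeneous}

Let $P(M,G)$ be a homogeneous program and let $g$ be a row of $G$. We give one
necessary and one sufficient condition for $gM^kx$ to be positive for all
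large $k$.

A pair $(\rho,j)$ with $\rho>0$ and $j\in\N$ stands for the growth rate
$\binom kj\rho^k$. We order these pairs lexicographically, and define
$$E_g(\rho,j)=\{x\in\R^d:\ gC_{\lambda,t}\,x=0\text{ whenever }
(|\lambda|,t)>(\rho,j)\}.$$
For $x$ in this subspace, \eqref{power} gives, as $k\to\infty$,
\begin{equation}\label{leading}
\frac{gM^kx}{\binom kj\rho^k}
=\sum_{|\lambda|=\rho}(gC_{\lambda,j}\,x)\Bigl(\frac\lambda\rho\Bigr)^k+o(1).
\end{equation}

\begin{LM}\label{mean}
Let $x\in\R^d$.
\begin{itemize}
\item[(i)] If $x\in\ANT(M,g)$, then there are a positive eigenvalue $\rho$ and
an index $j<d$ such that $x\in E_g(\rho,j)$ and $gC_{\rho,j}\,x>0$.
\item[(ii)] If $x\in E_g(\rho,j)$ and
\begin{equation}\label{dominance}
gC_{\rho,j}\,x>\sum_{|\lambda|=\rho,\ \lambda\ne\rho}|gC_{\lambda,j}\,x|,
\end{equation}
then $x\in\ANT(M,g)$.
\end{itemize}
\end{LM}

\begin{proof}
Part (ii) follows from \eqref{leading} and the triangle inequality.

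For (i), the sequence $gM^kx$ is not eventually zero. So there is a largest
pair $(\rho,j)$ among the pairs $(|\lambda|,t)$ with $gC_{\lambda,t}\,x\ne0$,
and $x\in E_g(\rho,j)$. Let $w_k$ be the left side of \eqref{leading}, for
$k\ge d$. If $|z|=1$ and $z\ne1$, the Ces\`aro means of $z^k$ tend to $0$.
Hence, for every $\mu$ of modulus $\rho$,
$$gC_{\mu,j}\,x=\lim_{T\to\infty}\frac1T\sum_{k=d}^{T}w_k
\Bigl(\frac\rho\mu\Bigr)^k .$$
Since $w_k>0$ for all large $k$, it follows that
$|gC_{\mu,j}\,x|\le gC_{\rho,j}\,x$. The left side is nonzero for some $\mu$.
Thus $gC_{\rho,j}\,x>0$, and in particular $\rho$ is an eigenvalue.
\end{proof}

We now choose a growth rate for each row of $G$.

\begin{df}
A \emph{profile} is a family $\pi=(\rho_i,j_i)_{1\le i\le m}$, where each
$\rho_i$ is a positive eigenvalue of $M$ and $0\le j_i<d$. It determines a
subspace and $m$ real linear forms:
$$E_\pi=\bigcap_{i=1}^mE_{g_i}(\rho_i,j_i),\qquad
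\ell_i(x)=g_iC_{\rho_i,j_i}\,x .$$
We put $S_\pi=\{x\in E_\pi:\ \ell_i(x)>0\text{ for all }i\}$.
\end{df}

There are finitely many profiles, and Lemma~\ref{mean}(i) says that
\begin{equation}\label{cover}
\ANT(M,G)\subseteq\bigcup_\pi S_\pi .
\end{equation}
The inclusion can be strict, as it is in Example~\ref{example}.

\section{Termination over $\Z$ for Affine Programs}\label{integers}

\subsection{A linear criterion for reduced programs}

We first show that, on an integer input, a row that does not grow
exponentially involves only the eigenvalue $1$.

\begin{LM}\label{slow}
Let $P(M,G)$ be reduced, let $g$ be a row of $G$, and let
$x\in E_g(\rho,j)\cap\Z^d$ with $\rho\le1$. Then $gC_{\lambda,t}\,x=0$ for all
$\lambda\notin\{0,1\}$ and all $t$.
\end{LM}

\begin{proof}
Suppose that $gC_{\lambda,t}\,x\ne0$. Then $\lambda$ is an eigenvalue of $M$,
hence an algebraic integer. By \eqref{galois}, we have
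$gC_{\sigma\lambda,t}\,x\ne0$ for every conjugate $\sigma\lambda$, so
$|\sigma\lambda|\le\rho\le1$. By Fact~\ref{kronecker}, $\lambda$ is a root of
unity. As the program is reduced, $\lambda=1$.
\end{proof}

\begin{thm}\label{criterion}
Let $P(M,G)$ be reduced. Then $\ANT(M,G)$ meets $\Lambda$ if and only if there
is a profile $\pi$, with all $\rho_i\ge1$, that satisfies both of the following
conditions:
\begin{itemize}
\item[(a)] some $x\in E_\pi\cap\Lambda$ has $\ell_i(x)>0$ for all $i$ with
$\rho_i=1$;
\item[(b)] some $v\in E_\pi\cap\Z^d$ has $\ell_i(v)>0$ for all $i$ with
$\rho_i>1$.
\end{itemize}
In that case, for all large $N$, the set $\ANT(M,G)\cap\Lambda$ contains
$$y_N=x+(M-I)(M+I)^N\,v .$$
\end{thm}

\begin{proof}
Let $x\in\ANT(M,G)\cap\Lambda$. By \eqref{cover}, $x$ lies in some $S_\pi$. If
$\rho_i<1$, Lemma~\ref{slow} would give $\ell_i(x)=0$. So all $\rho_i\ge1$, and
(a) and (b) hold with $v=x$.

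Conversely, let $\pi$, $x$ and $v$ be as in the statement. The last row of
$M-I$ is zero, so $y_N\in\Lambda$. Fix $i$, and write $g,\rho,j$ for
$g_i,\rho_i,j_i$. By \eqref{shift}, the space $E_g(\rho,j)$ is stable under
$M$, and on this space $gC_{\lambda,j}M=\lambda\,gC_{\lambda,j}$ whenever
$|\lambda|=\rho$. Therefore $y_N\in E_g(\rho,j)$ and
\begin{equation}\label{key}
gC_{\lambda,j}\,y_N=gC_{\lambda,j}\,x+(\lambda-1)(\lambda+1)^N\,
gC_{\lambda,j}\,v\qquad(|\lambda|=\rho).
\end{equation}
We check that $y_N$ satisfies \eqref{dominance} for all large $N$.
\begin{itemize}
\item If $\rho=1$, the left side of \eqref{dominance} equals $\ell_i(x)>0$ by
\eqref{key}. The right side is zero, by Lemma~\ref{slow} applied to $y_N$.
\item If $\rho>1$, divide both sides by $(\rho+1)^N$ and let $N\to\infty$. By
\eqref{key}, the left side tends to $(\rho-1)\,\ell_i(v)>0$. The right side
tends to $0$, because $|\lambda+1|<\rho+1$ when $|\lambda|=\rho$ and
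$\lambda\ne\rho$.
\end{itemize}
There are finitely many rows, so for large $N$ the inequality holds for all of
them. Lemma~\ref{mean}(ii) then gives $y_N\in\ANT(M,G)$.
\end{proof}

\subsection{The decision procedure}

The inequalities in (a) are rational. Those in (b) may be irrational, but
they are homogeneous, so denominators can be cleared from a solution. Hence
both conditions are easy to test.

\begin{cor}[Main result]\label{main}
Termination over $\Z$ is decidable for affine programs $P(A,F,b,c)$ with
integer coefficients. No assumption on the eigenvalues of $A$ is needed.
\end{cor}

\begin{proof}
By Proposition~\ref{reduction} and Theorem~\ref{criterion}, it suffices to test
(a) and (b) for each of the finitely many profiles with all $\rho_i\ge1$.
Compute the field $K$ and the matrices $C_{\lambda,t}$. The equations defining
$E_\pi$ have coefficients in $K$. Expanding them in a $\Q$-basis of $K$ gives
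rational equations for $V_\pi=E_\pi\cap\Q^d$.

When $\rho_i=1$, the form $\ell_i$ is rational by \eqref{galois}. So (a) is
decided by Fact~\ref{lp}(a).

For (b), compute a basis $e_1,\dots,e_s$ of $V_\pi$ made of integer vectors,
and consider the system
$$t_1\,\ell_i(e_1)+\dots+t_s\,\ell_i(e_s)>0\qquad
\text{for all $i$ with }\rho_i>1 .$$
If (b) holds, this system has a real solution. Conversely, its real solutions
form an open cone. If the cone is nonempty, it contains a rational point, hence
an integer point $t$, and $v=\sum_ht_he_h$ satisfies (b). So (b) is decided by
Fact~\ref{lp}(b).
\end{proof}

\section{Programs Satisfying Assumptions $(\mathcal G)$ or $(\mathcal A)$}
\label{generic}

The proof of decidability is now complete. In this section we recover the two
other results of \cite{RMM}, their Theorems 4.1 and 6.1.

\begin{df}[\cite{RMM}]
A real square matrix satisfies $(\mathcal G)$ if, for any two nonzero
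eigenvalues of equal modulus, both or neither have argument in $2\pi\Q$. A
matrix $A$ satisfies $(\mathcal A)$ if the same is true once $1$ is added to
its eigenvalues, that is, if $A'$ satisfies $(\mathcal G)$.
\end{df}

A set is \emph{semi-linear} if it is a finite union of sets defined by finitely
many affine equations and inequalities.

\begin{prop}
If $M$ satisfies $(\mathcal G)$, then $\ANT(M,G)$ is semi-linear. If $A$
satisfies $(\mathcal A)$, then $\ANT(P(A,F,b,c))$ is semi-linear. For integer
programs, these sets can be computed.
\end{prop}

\begin{proof}
By \eqref{homog}, it suffices to treat $P(M,G)$. Choose $L\ge1$ such that
$\lambda^L>0$ for each nonzero eigenvalue $\lambda$ with argument in $2\pi\Q$.
By $(\mathcal G)$, a positive eigenvalue of $M^L$ shares its modulus with no
other eigenvalue of $M^L$. For the program $P(M^L,G_L)$ and any of its
profiles, the right side of \eqref{dominance} is therefore zero. So
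\eqref{cover} is an equality for this program, and we conclude by
\eqref{unroll}. For integer $M$, one finds $L$ by testing which of the
algebraic numbers $\lambda/|\lambda|$ have a cyclotomic minimal polynomial.
\end{proof}

\begin{prop}
Assumptions $(\mathcal A)$ and $(\mathcal G)$ hold on a dense open set of real
$n\times n$ matrices whose complement has Lebesgue measure zero.
\end{prop}

\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, listed with
multiplicity, and let $\lambda_0=1$. Put
$$\Delta(A)=\prod(\lambda_p\lambda_q-\lambda_r\lambda_s),$$
where the product runs over the ordered pairs of distinct multisets $\{p,q\}$
and $\{r,s\}$ of indices in $\{0,\dots,n\}$. It is symmetric in
$\lambda_1,\dots,\lambda_n$, hence a real polynomial in the entries of $A$. It
does not vanish at a diagonal matrix with distinct prime entries. Its zero set
is therefore closed, nowhere dense and of measure zero.

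If $(\mathcal A)$ fails, then $A'$ has eigenvalues $\lambda$ and
$\mu\notin\{\lambda,\bar\lambda\}$ with $\lambda\bar\lambda=\mu\bar\mu$, so
$\Delta(A)=0$. Finally, $(\mathcal A)$ implies $(\mathcal G)$.
\end{proof}

\section{Discussion}\label{discussion}

\subsubsection*{Related work\rm:}

The main result of Rebiha, Moura and Matringe \cite[Corollary 5.1]{RMM} is
decidability under $(\mathcal G)$ for homogeneous programs and under
$(\mathcal A)$ for affine programs. Their $\ANT$ sets are semi-linear, but the
coefficients may be irrational. To search these sets they invoke the theorem
of Khachiyan and Porkolab \cite{KP}, which decides whether a convex
semi-algebraic set contains an integer point.

The proof of Hosseini, Ouaknine and Worrell \cite{HOW}, also presented in the
survey \cite{Survey}, ends with the same theorem. To reach it, they compute the
multiplicative relations among the normalized eigenvalues using a bound of
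Masser. They describe the oscillating terms by simultaneous Diophantine
approximation and eliminate quantifiers over the reals. They then use the
flatness theorem to obtain a non-terminating integer point. The proof for
diagonalizable matrices in \cite{OSW} has a similar outline, and relies on
lower bounds for sums of $S$-units.

Recent work treats the larger class of loops whose transitions are given by
linear constraints. Wang and Tan \cite{WT} also sort inequalities by growth
rate, and repair them by adding homogeneous solutions. Zhao, Zhao and Gan
\cite{ZZG} show that termination over $\Z$ is undecidable for this class. They
also state a polynomial-space bound for a deterministic subclass that contains
our programs. We know that bound only through its statement, and we do not
compare our argument with its proof.

\subsubsection*{Ideas taken from earlier work\rm:}

The central role of positive eigenvalues goes back to Tiwari \cite{Tiwari}. The
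$\ANT$ inputs of \cite{RMM} are the eventually non-terminating points of
Braverman \cite{Braverman}, who also restricts to rational subspaces and uses
the density of their rational points. The normalization of Section~\ref{ant}
appears in \cite{OSW,RMM}. Lemma~\ref{mean}(i) is a classical averaging
argument, close to \cite[Lemma 4]{Braverman}, and the sets $S_\pi$ are modelled
on the sets $S_{t,l}$ of \cite{RMM}. The idea that integrality forces a guard
either to be very simple or to grow, which leaves room to move the input, is
present in \cite{HOW}. Frohn and Giesl \cite{FG} reduce termination to integer
linear arithmetic for triangular matrices. Adding $I$ to a matrix, in order to
separate a positive eigenvalue from others of the same modulus, is a familiar
device in Perron--Frobenius theory.

\subsubsection*{The main contributions\rm:}

The simplification comes from the vector $x+(M-I)(M+I)^Nv$. Each of its two
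matrix factors removes one part of the earlier proofs.
\begin{itemize}
\item The factor $(M+I)^N$ suppresses oscillation within the integer lattice.
We never determine the range of an oscillating sum, and we never round. This
removes Assumption $(\mathcal A)$ from \cite{RMM}. It removes multiplicative
relations, Diophantine approximation, quantifier elimination and the flatness
theorem from \cite{HOW}.
\item The factor $M-I$ protects the last coordinate and the leading
coefficients of the polynomial rows. Hence $x$ and $v$ can be sought
separately, and irrational inequalities occur only in a homogeneous system.
This removes the theorem of Khachiyan and Porkolab from both proofs.
\end{itemize}
Integer linear programming remains, and every decision procedure must solve it.
Indeed, for $A=I$ and $c=0$, the loop fails to terminate over $\Z$ exactly when
$Fx>b$ has an integer solution.

\section{Conclusions}\label{conclusion}

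Termination of an affine loop with integer coefficients over $\Z$ reduces to
finitely many pairs of linear feasibility problems. The proof needs only the
closed form of matrix powers, one Ces\`aro mean, Kronecker's theorem on roots
of unity and the triangle inequality. The procedure detects whether the $\ANT$
set has an integer point without computing that set. It does not decide
termination on a prescribed input, and we have not tried to optimize its
running time.

\end{document}
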